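# Accelerated Gradient Dynamics in Positive Curvature: Critical Damping and the Diameter of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inertial gradient system with damping $\alpha/t$ for a geodesically convex function on a manifold with sectional curvature at least $K>0$. Existing guarantees place its phase transition at $\alpha=3$, a value known to be sharp in Euclidean space. We show that if the set of minimizers has diameter $\ell>0$, the transition occurs at
$$\delta_\star=1+\sqrt K\,\ell\,\cot(\sqrt K\,\ell/2)\in(1,3).$$
For $\alpha\ge\delta_\star$, every trajectory converges to a minimizer and the objective gap is $O(1/t^2)$. For $\alpha<\delta_\star$, the gap is $O(t^{-2\alpha/\delta_\star})$. For every $\alpha<\delta_\star$ we construct a $C^2$ convex function on a hemisphere of suitable dimension with a trajectory that starts at rest and has no limit. For $1<\alpha<\delta_\star$, the construction also shows that the exponent $2\alpha/\delta_\star$ is optimal.

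## 1 Introduction

Let $f$ be a differentiable geodesically convex function on a Riemannian manifold $\mathcal M$, and consider the problem
$$f^\star=\min_{x\in\mathcal M}f(x).\tag{1}$$
The continuous-time model of Nesterov's method for (1) is
$$\nabla\dot X(t)+\frac\alpha t\dot X(t)+\operatorname{grad}f(X(t))=0,\qquad X(0)=x_0,\quad\dot X(0)=0.\tag{2}$$
It is due to Su et al. (2016) in $\mathbb R^n$ and to Alimisis et al. (2020) on manifolds. In $\mathbb R^n$, the objective gap is $O(t^{-\min(2,2\alpha/3)})$, and convergence of the trajectory is guaranteed exactly when $\alpha\ge3$.

Natu et al. (2023) obtained Riemannian guarantees in which $3$ is replaced by a curvature-dependent constant $\delta\ge3$. Their constant equals $3$ whenever the curvature is nonnegative, so it does not distinguish the hemisphere from flat space. They ask whether their sub-critical rate is optimal on manifolds of a given curvature. For $\alpha\le\delta$, they prove convergence of the trajectory when $f$ has a strong minimum, a hypothesis that makes the minimizer unique.

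We study the situation that this hypothesis excludes. *On a positively curved manifold, how does the damping needed for convergence depend on the size of the set of minimizers?* In flat space the diameter of this set can be scaled away. On a sphere it cannot, and one might expect a larger set to leave the trajectory more room to wander. In fact a larger set requires less damping. If the curvature is at least $K>0$ and the set of minimizers has diameter $\ell$, the critical value is
$$\delta_\star=1+2\sigma(\ell/2),\qquad\sigma(r)=\sqrt K\,r\cot(\sqrt K\,r).\tag{3}$$
It decreases from $3$ to $1$ as $\ell$ ranges over $(0,\pi/\sqrt K)$. For example, on the unit hemisphere with $\ell=\pi/2$ it equals $1+\pi/2$. We prove the following.

(i) The objective gap is $O(t^{-2\alpha/\delta_\star})$ for $\alpha\le\delta_\star$, and $o(1/t^2)$ for $\alpha>\delta_\star$.

(ii) Every trajectory converges to a minimizer for $\alpha\ge\delta_\star$, including the critical value. No growth condition is needed.

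(iii) For every $\ell$ and every $\alpha<\delta_\star$, convergence fails for some $C^2$ objective on a hemisphere. For $1<\alpha<\delta_\star$, the exponent in (i) cannot be increased. The dimension of the hemisphere depends on the parameters.

## 2 Related Work

In Euclidean and Hilbert spaces, Su et al. (2016) obtained the rate $O(1/t^2)$ for $\alpha\ge3$. For $\alpha>3$, weak convergence of trajectories is due to Attouch et al. (2018), and the little-o rate to May (2017). Attouch et al. (2019) found the rate $O(t^{-2\alpha/3})$ for $\alpha\le3$. Convergence at $\alpha=3$ was settled by Jang and Ryu (2025); see also Boţ et al. (2025). Nonconvergence for $\alpha\le1$ goes back to Cabot et al. (2009). Morteza (2026a,b) gave nonconvergent trajectories for every $\alpha<3$, the second paper with a smooth objective whose minimizers form a segment. Thus, in flat space, a solution set of positive diameter does not lower the threshold.

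The closest antecedent of our rates is Aujol et al. (2019). They *assume* the flatness condition $\gamma(f(x)-f^\star)\le\langle\nabla f(x),x-x^\star\rangle$ and obtain the rate $O(t^{-2\gamma\alpha/(\gamma+2)})$ for $\alpha\le1+2/\gamma$. Our Lyapunov functions are of the type used there and by Attouch et al. (2019). The new point is that in positive curvature an inequality of this kind, with $\gamma=1/\sigma(\ell/2)$, follows from convexity alone.

On manifolds, accelerated dynamics have been studied by Alimisis et al. (2020), Duruisseaux and Leok (2021), Kim and Yang (2022) and Natu et al. (2023). Zhou (2026) designs a different system that keeps the trajectory in a ball. In these works curvature is a source of distortion to be compensated. For (2) in positive curvature, the best guarantees we know of are those of Natu et al. (2023) with $\delta=3$.

Our counterexample prescribes a curve and then fits a convex function to it. Bolte and Pauwels (2022) and Goujaud et al. (2025) use convex interpolation in this way for other methods. Our fitting step is a hands-on version of the extension method of Whitney (1934).

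## 3 Preliminaries from Riemannian Geometry

**Notation.** We write $d$ for the distance and $\operatorname{Log}_xz$ for the initial velocity of the geodesic that runs from $x$ to $z$ in unit time. The inequality $\operatorname{Hess}u\le a$ means $\operatorname{Hess}u(v,v)\le a\|v\|^2$ for all $v$. We set $\operatorname{sinc}r=\sin r/r=\int_0^1\cos(ur)\,du$.

**Geodesic convexity.** If $z$ minimizes a differentiable geodesically convex function $f$, then
$$f(x)-f^\star\le-\langle\operatorname{grad}f(x),\operatorname{Log}_xz\rangle.\tag{4}$$

**Comparison.** Suppose that the sectional curvature is at least $1$. Minimizing geodesics then have length at most $\pi$. For $r=d(\cdot,z)$, away from the cut locus,
$$\operatorname{grad}\cos r=\operatorname{sinc}(r)\operatorname{Log}_xz,\qquad\operatorname{Hess}\cos r\ge-\cos r.\tag{5}$$
The inequality is the Hessian comparison theorem (Petersen, 2006). It involves only the curvature along the geodesic from $z$ to $x$ and does not require completeness.

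## 4 Problem Setting

A *solution* is a curve $X\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfying (2).

**Assumption 1.**

i) $\dim\mathcal M\ge2$. Any two points are joined by exactly one geodesic, this geodesic is minimizing, and $\operatorname{Log}$ is smooth.

ii) The sectional curvature is at least $K>0$.

iii) The function $f$ is $C^1$, geodesically convex, and has compact sublevel sets.

The basic example is the open hemisphere. More generally, $\mathcal M$ should be thought of as an open convex region in a larger manifold. We do not assume completeness, since a complete manifold satisfying ii) is compact and carries only constant convex functions.

Multiplying both the metric and $f$ by $K$ leaves (2) unchanged, so **we take $K=1$ from now on**. All distances are less than $\pi$, because every geodesic segment has a minimizing extension. Along a solution,
$$W=\tfrac12\|\dot X\|^2+f(X)-f^\star\qquad\text{satisfies}\qquad\dot W=-\frac\alpha t\|\dot X\|^2 .$$
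Hence $X$ stays in the compact set $\mathcal C=\{f\le f(x_0)\}$.

We assume that $\ell=\operatorname{diam}(\operatorname{argmin}f)>0$, and put $R=\ell/2<\pi/2$ and $\sigma_\star=R\cot R$. Thus $\delta_\star=1+2\sigma_\star$. Fix minimizers $z_\pm$ at distance $2R$, and let $\bar z$ be their midpoint. Our upper bounds rest on the following geometric fact.

**Proposition 4.1.** *Under Assumption 1, there are a smooth function $h\ge0$ and a continuous function $\Gamma\ge1$ on $\mathcal M$, with $h>0$ and $\Gamma>1$ away from $\bar z$, such that*
$$\operatorname{Hess}h\le1,\qquad\langle\operatorname{grad}f,\operatorname{grad}h\rangle\ge\frac{\Gamma}{\sigma_\star}(f-f^\star).\tag{6}$$

*Proof.* Put $r_\pm=d(\cdot,z_\pm)$ and
$$w=\frac{\cos r_++\cos r_-}{2\cos R}.$$
By (5), $\operatorname{Hess}w\ge-w$. Along the unit-speed geodesic from $x$ to $z_+$, the function $\varphi=\cos r_-$ satisfies $\varphi''+\varphi\ge0$. Integrating this against $\sin(r_+(x)-s)$ gives, at $x$,
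$$\cos2R\ge\cos r_+\cos r_-+\langle\operatorname{grad}\cos r_+,\operatorname{grad}\cos r_-\rangle.\tag{7}$$
Since $\|\operatorname{grad}\cos r_\pm\|=\sin r_\pm$, it follows that
$$w^2+\|\operatorname{grad}w\|^2\le1 .$$
If $|w(x)|=1$, then $\operatorname{grad}w(x)=0$. The vectors $\operatorname{Log}_xz_\pm$ then point in opposite directions, and $\sin r_+=\sin r_-$. Uniqueness of geodesics gives $r_++r_-=2R<\pi$, so $x=\bar z$. Therefore $\rho=\arccos w$ takes values in $[0,\pi)$ and vanishes only at $\bar z$.

Define $h=\rho^2/2=H(w)$, where $H=\frac12\arccos^2$ is smooth on $(-1,1]$. We have
$$H'(w)=-\frac1{\operatorname{sinc}\rho}<0,\qquad H''\ge0,\qquad(1-w^2)H''-wH'=1.$$
Consequently,
$$\operatorname{Hess}h=H'\operatorname{Hess}w+H''\,dw\otimes dw\le-wH'+(1-w^2)H''=1 .$$
Applying (4) at $z_+$ and $z_-$, and using (5), gives the second inequality in (6) with
$$\Gamma=\frac{\operatorname{sinc}r_++\operatorname{sinc}r_-}{2\operatorname{sinc}R\,\operatorname{sinc}\rho}.$$

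It remains to bound $\Gamma$. Write $r_\pm=a\pm b$. The triangle inequality gives $\sin^2b\le\sin^2R$. By (7), $\cos2R\ge\cos2a$, so $\sin^2a\ge\sin^2R$. Since $\cos a\cos b=\cos R\cos\rho$, we obtain
$$\frac{\sin^2a\,\sin^2b}{\sin^2R}-\sin^2\rho=\frac{(\sin^2a-\sin^2R)(\sin^2b-\sin^2R)}{\sin^2R\,\cos^2R}\le0 .$$
Thus the two numbers $\cos r_\pm$ lie between $\cos(\rho+R)$ and $\cos(\rho-R)$, and have the same mean as these endpoints.

The function $\operatorname{sinc}\circ\arccos$ is concave on $[-1,1]$. Indeed, for $0<u<1$, the derivative of $\cos(ur)$ with respect to $\cos r$ is $u\sin(ur)/\sin r$. This increases with $r\in(0,\pi)$, because $r\cot r$ decreases. Concavity yields
$$\frac{\operatorname{sinc}r_++\operatorname{sinc}r_-}{2}\ge\frac{\operatorname{sinc}(\rho+R)+\operatorname{sinc}(\rho-R)}2=\int_0^1\cos(uR)\cos(u\rho)\,du .$$
This remains true if $\rho+R>\pi$, since then $\operatorname{sinc}(\rho+R)<0$ while $\operatorname{sinc}\circ\arccos\ge0$.

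For $\rho>0$, both factors of the integrand are strictly decreasing in $u$. By Chebyshev's integral inequality, the integral exceeds $\operatorname{sinc}R\,\operatorname{sinc}\rho$. Finally, $\Gamma(\bar z)=1$. ∎

**Remark 4.2.** On the hemisphere, $\rho=d(\cdot,\bar z)$. There (6) improves (4) to
$$f(x)-f^\star\le-R\cot R\,\langle\operatorname{grad}f(x),\operatorname{Log}_x\bar z\rangle .$$

## 5 Main Results

Theorem 5.1 gives the rates and Theorem 5.2 gives convergence of the trajectory. Theorem 5.3 shows that $\delta_\star$ cannot be lowered.

### 5.1 Convergence rates

**Theorem 5.1.** *Under Assumption 1, every solution of (2) satisfies*
$$f(X(t))-f^\star=\begin{cases}O(t^{-2\alpha/\delta_\star}),&0<\alpha\le\delta_\star,\\ o(t^{-2}),&\alpha>\delta_\star.\end{cases}$$

*Proof.* For $0<\beta\le2$ and $\kappa>0$, define
$$\mathcal L(t)=t^\beta W+\kappa t^{\beta-1}\frac{d}{dt}h(X)+\kappa(\alpha+1-\beta)t^{\beta-2}h(X).$$
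Since $h$ and its gradient are bounded on $\mathcal C$, completing the square in $\|\dot X\|$ gives
$$\mathcal L(t)\ge t^\beta(f(X)-f^\star)-C\qquad(t\ge1).\tag{8}$$
Differentiating and using (2), we find
$$\begin{aligned}\dot{\mathcal L}={}&t^{\beta-1}\Big[\big(\tfrac\beta2-\alpha\big)\|\dot X\|^2+\kappa\operatorname{Hess}h(\dot X,\dot X)+\beta(f-f^\star)-\kappa\langle\operatorname{grad}f,\operatorname{grad}h\rangle\Big]\\&-\kappa(\alpha+1-\beta)(2-\beta)t^{\beta-3}h .\end{aligned}\tag{9}$$

If $\alpha\le\delta_\star$, take $\beta=2\alpha/\delta_\star$ and $\kappa=\beta\sigma_\star$. Then $\beta/2+\kappa=\alpha$ and $\beta\le\min(2,2\alpha)\le\alpha+1$. By (6), $\dot{\mathcal L}\le0$, and (8) gives the rate.

If $\alpha>\delta_\star$, take $\beta=2$ and $2\sigma_\star<\kappa<\alpha-1$. Then $\dot{\mathcal L}\le-c\,tW$ for some $c>0$, so $\int_1^\infty tW\,dt<\infty$. Since $W$ is nonincreasing,
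$$\tfrac38t^2W(t)\le\int_{t/2}^tsW(s)\,ds\longrightarrow0 .\qquad∎$$

### 5.2 Convergence of the trajectory when $\alpha\ge\delta_\star$

At $\alpha=\delta_\star$ the preceding proof leaves no dissipation, and its Lyapunov function is tied to the single minimizer $\bar z$. We recover dissipation away from $\bar z$ from the strict inequality $\Gamma>1$.

**Theorem 5.2.** *Under Assumption 1, if $\alpha\ge\delta_\star$, then every solution of (2) converges to a minimizer of $f$.*

*Proof.* Fix $\eta>0$. By compactness, there is $\varepsilon>0$ such that $\vartheta=1-\varepsilon(h-\eta)_+^2$ satisfies $\vartheta\Gamma\ge1$ on $\mathcal C$. The $C^2$ function $\tilde h=h-\frac\varepsilon3(h-\eta)_+^3$ then satisfies, on $\mathcal C$,
$$\operatorname{Hess}\tilde h\le\vartheta,\qquad\langle\operatorname{grad}f,\operatorname{grad}\tilde h\rangle\ge(f-f^\star)/\sigma_\star .$$
Apply (8) and (9) with $\tilde h$ in place of $h$, $\beta=2$ and $\kappa=2\sigma_\star$. This gives
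$$\int_1^\infty t\,(h(X)-\eta)_+^2\,\|\dot X\|^2\,dt<\infty\qquad\text{for every }\eta>0.\tag{10}$$

Let $z$ be a cluster point of $X$. It is a minimizer by Theorem 5.1. Let $\Psi$ be any smooth nondecreasing function that is constant near $d(\bar z,z)^2$, and set $u=\Psi(d(\cdot,z)^2)$. By (4), $\langle\operatorname{grad}f,\operatorname{grad}u\rangle\ge0$. Since $u$ is constant near $\bar z$, there are $C,\eta>0$ with $\operatorname{Hess}u\le C(h-\eta)_+^2$ on $\mathcal C$. Writing $u(t)$ for $u(X(t))$, we obtain
$$\ddot u+\frac\alpha t\dot u\le m(t):=C(h(X)-\eta)_+^2\|\dot X\|^2 .$$
Hence
$$(\dot u(t))_+\le t^{-\alpha}\Big(|\dot u(1)|+\int_1^ts^\alpha m(s)\,ds\Big).$$
The right side is integrable by Fubini's theorem, (10) and $\alpha>1$. As $u(t)$ is bounded, it converges.

The identity function is a uniform limit of admissible functions $\Psi$. Therefore $d(X(t),z)^2$ converges. Its limit is zero because $z$ is a cluster point. ∎

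### 5.3 Sharpness in the sub-critical case $0<\alpha<\delta_\star$

**Theorem 5.3.** *Let $0<\ell<\pi$ and $0<\alpha<\delta_\star$. There are an open unit hemisphere $\mathcal M$, a $C^2$ function $f$ satisfying Assumption 1 with $\operatorname{diam}(\operatorname{argmin}f)=\ell$, and a solution of (2) that has no limit.*

*If $\alpha>1$ and $2\alpha/\delta_\star<\beta<2$, they can be chosen so that, in addition,*
$$\liminf_{t\to\infty}t^\beta\big(f(X(t))-f^\star\big)>0 .$$

Friction acts only on kinetic energy, so a trajectory decays slowly if it keeps much of its energy in potential form. We use small circular orbits around the set of minimizers, at radii where Remark 4.2 is almost an equality. The potentials we build are close to equality only in narrow ranges of radii. We therefore pass the energy from one orbital plane to another as it decreases.

We use the coordinates
$$p=\big(\sqrt{1-|y|^2}\,z,\ y\big),\qquad z=(z_0,z_1,z_2)\in\mathbb S^2,\ z_0>0,\qquad y=(y_0,\dots,y_m)\in\mathbb C^{m+1},\ |y|<1,$$
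on the hemisphere $\{p_0>0\}$. A tangent vector is written $v=(v_z,v_y)$. Let $\gamma(s)=(\cos s,0,\sin s)$ and $o=\gamma(0)$, and let $B(r)\subset\mathbb S^2$ be the closed ball of radius $r$ about $o$.

**Definition 1.** Given $R_1\in(R,\pi/2)$, $P>4$ and $\lambda>1$, a *profile* is a smooth function $G:B(R_1)\times(0,\infty)\to(0,\infty)$ such that $G_r>0$, $G(z,\lambda r)=\lambda^PG(z,r)$, and
$$\begin{pmatrix}G_{ss}-rG_r&G_{sr}\\G_{sr}&G_{rr}\end{pmatrix}\succ0\tag{11}$$
along every unit-speed geodesic $s\mapsto z(s)$.

The next two lemmas are proved in Appendix A. The first provides circular orbits of energy $e^{-\tau}$ whose kinetic energy is $Te^{-\tau}/2$.

**Lemma 5.4.** *Let $\beta>2\alpha/\delta_\star$. There are $R_1,P,\lambda$ with the following property. For any $k$ and any $\nu_1,\dots,\nu_k>0$, there are profiles $G_0,\dots,G_m$ with $m>k$, a number $s_0>0$, and smooth positive functions $r_j(s,\tau)$ on $[-s_0,s_0]\times\mathbb R$ such that $e^{\tau/P}r_j$ has period $P\log\lambda$ in $\tau$. Evaluating $G_j$ at $(\gamma(s),r_j)$ and setting $\omega_j=(\partial_rG_j/r_j)^{1/2}$, we have:*

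(a) *$\sum_j\big(G_j+\frac12r_j^2\omega_j^2\big)=e^{-\tau}$ and $\sum_jd_zG_j=0$.*

(b) *$\omega_i=\nu_i\omega_0$ for $1\le i\le k$.*

(c) *The function $T=e^\tau\sum_jr_j^2\omega_j^2$ takes values in $[2/3,2)$, and the mean of $\min_sT(s,\tau)^{-1}$ over a period exceeds $\alpha/\beta$.*

**Lemma 5.5.** *Let $G_0,\dots,G_m$ be profiles and $F(z,y)=\sum_jG_j(z,|y_j|)$. Then $F$ is $C^4$, and there are $A,c,\bar r>0$ such that on $\Omega=\{z\in B(R_1),\ |y|\le\bar r\}$,*
$$\operatorname{Hess}\big[(1+A|y|^2)F\big](v,v)\ge c\sum_j\big(|y_j|^P|v_z|^2+|y_j|^{P-2}|v_{y_j}|^2\big).$$

We also use the function
$$V(p)=\exp\Big(\frac{p_1^2+\Lambda\sum_{i\ge2}p_i^2}{p_0^2}\Big),\qquad\Lambda\ge1 .$$
It has compact sublevel sets and a positive definite Hessian (Appendix B). Put $V_0=\exp(\tan^2R)$. The set $\{V\le V_0\}$ lies in the ball of radius $R$ about the pole and contains the diameter of that ball in the $p_1$-direction.

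*Proof of Theorem 5.3.* The case $\alpha\le1$ is the one-dimensional phenomenon of Cabot et al. (2009). Take $\Lambda=1$ and $f=(V-V_0)_+^3$, and start outside the ball of minimizers. The motion takes place on a geodesic through the pole, with coordinate $s(t)$.

Suppose that $s(t)$ converges. By Theorem 5.1 and symmetry, we may assume that the limit lies in $[0,R]$. Then $t^\alpha\dot s$ is eventually nonincreasing, and so eventually nonnegative, because $\int^\infty t^{-\alpha}dt=\infty$. Hence eventually $|s|\le R$, so $t^\alpha\dot s$ is constant, and this constant must be zero. Backward uniqueness makes the solution stationary, a contradiction.

From now on, let $\alpha>1$ and $2\alpha/\delta_\star<\beta<2$. The proof has five steps.

1. We define a convex function $f_0$.
2. We prescribe a nonconvergent curve $X$ that starts at rest.
3. We show that $X$ nearly solves (2) for $f_0$.
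4. We correct $f_0$ near $X$ for large times.
5. We correct $f_0$ near the initial arc and conclude.

Take $R_1,P,\lambda$ from Lemma 5.4, and fix
$$\mu=\min(1/P,\,1-\beta/2),\qquad k>6/\mu .$$
Choose $\nu\in(0,1)^k$ and $c>0$ such that
$$\max_i\operatorname{dist}(l\nu_i,\mathbb Z)\ge c\,l^{-2/k}\qquad\text{for all integers }l\ge1.\tag{12}$$
Almost every $\nu$ qualifies by the Borel–Cantelli lemma, since the set on which this maximum is less than $l^{-2/k}$ has measure at most $2^kl^{-2}$. Apply Lemmas 5.4 and 5.5 with this $\nu$.

Three parameters remain. They are chosen in this order: a large $N_1$, a small $\varepsilon\in\lambda^{-\mathbb N}$ with $\varepsilon\le1/N_1$, and a large $t_*\ge10$. Unless stated otherwise, constants are independent of all three.

**Step 1: the function $f_0$.** Fix $V_0<V_1<V_2<V_3<\exp(\tan^2R_1)$ and write $\hat V(s)=V(\gamma(s),0)=\exp(\Lambda\tan^2s)$. Choose $\Lambda$ so large that $\{V\le V_3\}$ lies in the interior of $\Omega$ and $\hat V(s_0)>V_3$.

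Let $g$ be smooth and nonincreasing, constant on $[0,3]$, positive on $[0,4)$ and zero on $[4,\infty)$. Consider
$$\ddot{\bar s}+\frac\alpha t\dot{\bar s}=-g(t)\hat V'(\bar s),\qquad\dot{\bar s}(0)=0,$$
where $\bar s(0)>0$ and $V_0\le\hat V(\bar s(0))\le(V_0+V_1)/2$. Since $\alpha>1$, the total displacement is $O(g(0))$. For small $g(0)$, therefore, $\dot{\bar s}<0$ on $(0,\infty)$ and $\bar s$ decreases to some $\bar s_\infty>0$. By the intermediate value theorem, we can choose $\bar s(0)$ so that $\hat V(\bar s(4))=V_0$.

Define $\Phi$ by $\Phi=0$ on $(-\infty,V_0]$, $\Phi'(\hat V(\bar s(t)))=g(t)$, and $\Phi'=g(0)$ above $\hat V(\bar s(3))$. Then $b=\Phi\circ V$ is smooth and convex, with positive definite Hessian on $\{V>V_0\}$. The curve $(\gamma(\bar s(t)),0)$ solves (2) for $b$.

Set
$$f_1=N_1^2\varepsilon^2(1+A|y|^2)F(z,y/\varepsilon),\qquad f_0=b+\chi_1(V)f_1+\Phi_1(V).$$
Here $\chi_1$ is a smooth cutoff, equal to $1$ below $V_2$ and to $0$ above $V_3$. The function $\Phi_1$ is smooth and convex and vanishes below $V_1$. Since $F(z,y/\varepsilon)=\varepsilon^{-P}F(z,y)$, Lemma 5.5 applies to $f_1$. Once $N_1$ and $\varepsilon$ are fixed, we take $\Phi_1'(V_2)$ so large that $f_0-b$ is convex.

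Then $f_0\ge0$ has compact sublevel sets and equals $b+f_1$ on $\{V\le V_1\}$. It vanishes exactly on
$$S=\{y=0,\ V\le V_0\},$$
a set of diameter $2R=\ell$.

**Step 2: the curve.** Let $\chi:\mathbb R\to[0,1]$ be smooth, zero below $1/2$ and one above $1$. Define
$$s(t)=\bar s(t)\big(1-\chi(t/t_*)\sin^2\log t\big),\qquad\dot\tau=\frac\alpha tT(s,\tau),\qquad\dot\theta_j=N_1\omega_j(s,\tau),$$
with $\tau(1)=\theta_j(1)=0$. Let $X=(z,y)$ be given by
$$z(t)=\gamma(s(t)),\qquad y_j(t)=\varepsilon\chi(t)\,r_j(s,\tau)\,e^{i\theta_j}.$$
For $t\le1/2$, this curve solves (2) for $f_0$. It has no limit, since $\liminf s=0$ and $\limsup s=\bar s_\infty>0$. For small $\varepsilon$ it stays in $\{V<V_1\}$, and it lies in $\{V<V_0\}$ for $t\ge5$.

For $t\ge1$, introduce the scales of amplitude, frequency, energy and phase:
$$\varrho=\varepsilon e^{-\tau/P},\qquad\omega=N_1e^{-(1/2-1/P)\tau},\qquad E=\varrho^2\omega^2=N_1^2\varepsilon^2e^{-\tau},\qquad N=t\omega .$$
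By periodicity, $|y_j|\asymp\varrho$ and $\dot\theta_j\asymp\omega$. Lemma 5.4(c) gives
$$\tfrac23\log(t'/t)\le\tau(t')-\tau(t)\le\beta\log(t'/t)+C\qquad(1\le t\le t').\tag{13}$$
It follows that $N(t')\ge cN(t)$, that $cN_1\le N\le N_1t$, and that $E\ge cN_1^2\varepsilon^2t^{-\beta}$. For large $N_1$ we have $N\ge1$. Our choice of $\mu$, together with a sufficiently large $t_*$, then ensures that
$$N^{-1}\le N^{-\mu},\qquad\varrho^2\le N^{-\mu},\qquad t^{-2}\le EN^{-\mu}\ \text{ for }t\ge t_*/2.\tag{14}$$

**Step 3: the residual.** Define the covector and the scalar
$$\mathcal R(t)=\Big\langle\nabla\dot X+\frac\alpha t\dot X+\operatorname{grad}f_0(X),\ \cdot\ \Big\rangle,\qquad\Delta(t)=\int_t^\infty\frac\alpha u\|\dot X(u)\|^2du-\frac12\|\dot X\|^2-f_0(X).$$
They satisfy $\dot\Delta=-\mathcal R(\dot X)$.

Write $u=\mathcal O(a)$ if $|u^{(i)}|\le C\omega^ia$ for $i=0,1,2$ and $t\ge1$. We claim that
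$$\mathcal R_z=\mathcal O(EN^{-\mu}),\qquad\mathcal R_y=\mathcal O(EN^{-\mu}/\varrho),\qquad\Delta=\mathcal O(EN^{-\mu}).\tag{15}$$

The quantities $s$, $r_j$ and $\omega_j$ vary slowly. Their $i$-th time derivatives are bounded by $C_it^{-i}$ times $1$, $r_j$ and $\omega_j$, respectively. Note that $1/t=\omega/N$ and $\varrho^2/t^2=E/N^2$. By Appendix B,
$$\begin{aligned}\mathcal R_y&=\Big(I+\frac{yy^\top}{1-|y|^2}\Big)\Big(\ddot y+\frac\alpha t\dot y+\|\dot X\|^2y\Big)+\nabla_yf_0,\\\mathcal R_z&=(1-|y|^2)\Big(\nabla\dot z+\frac\alpha t\dot z\Big)-2\langle y,\dot y\rangle\dot z+\nabla_zf_0 .\end{aligned}$$
In the first line, the leading terms cancel, because
$$\ddot y_j+\frac\alpha t\dot y_j=-\dot\theta_j^2y_j+\mathcal O\Big(\frac E{\varrho N}\Big),\qquad\nabla_{y_j}f_1=\dot\theta_j^2y_j+\mathcal O(E\varrho).$$
The terms containing $yy^\top$ or $\|\dot X\|^2y$ are $\mathcal O(E\varrho+\varrho/t^2)$. The function $b$ is even in $y$ and vanishes near $X(t)$ for $t\ge5$. Hence $\nabla_yb=\mathcal O(\varrho/t^2)$, while $b$ and $\nabla_zb$ differ from their values at $y=0$ by $\mathcal O(\varrho^2/t^2)$. With (14), this proves the bound on $\mathcal R_y$.

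Next, $\nabla_zf_1(X)=0$ by Lemma 5.4(a), and $\langle y,\dot y\rangle=\mathcal O(\varrho^2/t)$. Thus
$$\mathcal R_z=D\,\gamma'(s)+\mathcal O(\varrho^2/t^2),\qquad D=\ddot s+\frac\alpha t\dot s+(\Phi\circ\hat V)'(s).$$
We have $D=0$ for $t\le t_*/2$, and $D=\mathcal O(t^{-2})$ afterwards. By (14), $D=\mathcal O(EN^{-\mu})$, which proves the bound on $\mathcal R_z$.

For $\Delta$, we use
$$\|\dot X\|^2=\dot s^2+ET+O(EN^{-\mu}),\qquad f_0(X)=\Phi(\hat V(s))+E(1-T/2)+O(EN^{-\mu}).\tag{16}$$
The leading terms in $E$ cancel in $\Delta$, because $\dot E=-\alpha ET/t$. The terms in $s$ sum to $\int_t^\infty D\dot s\,du$. Hence, by (13) and $N(u)\ge cN(t)$,
$$|\Delta(t)|\le CEN^{-\mu}+C\int_t^\infty EN^{-\mu}\frac{du}u\le C'E(t)N(t)^{-\mu}.$$
The bounds on the derivatives of $\Delta$ follow from $\dot\Delta=-\mathcal R(\dot X)$. This proves (15).

**Step 4: the correction for large times.** We form differences of points in the chart $(z_1,z_2,y)$, and put
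$$\|v\|_t^2=|v_z|^2+\varrho(t)^{-2}|v_y|^2,\qquad L_t(p)=\Delta(t)-\mathcal R(t)\big(p-X(t)\big).$$
The identity $\dot\Delta=-\mathcal R(\dot X)$ shows that $\partial_tL_t(p)=0$ at $p=X(t)$. Consequently:

> $(*)$ If $\mathsf t$ is smooth near $X(t)$ and $\mathsf t(X(t))=t$, then $p\mapsto L_{\mathsf t(p)}(p)$ has value $\Delta(t)$ and differential $-\mathcal R(t)$ at $X(t)$.

Set $U_2=0$ where $y_0=0$, and elsewhere define
$$U_2(p)=\sum_{\substack{t>1\\\theta_0(t)\equiv\arg y_0\ (\mathrm{mod}\ 2\pi)}}\Big[1-\chi\big(N(t)^{6/k}\|p-X(t)\|_t^2\big)\Big]L_t(p).$$
The summation times are locally smooth functions of $p$. The term indexed by $t$ is supported where $\|p-X(t)\|_t\le N(t)^{-3/k}$. For large $N_1$, such a point $p$ satisfies $V(p)<V_1$ and $|y_j|\asymp\varrho(t)$ for every $j$. In particular, the sum is locally finite on $\{y\ne0\}$.

*The supports of distinct terms are disjoint.* Suppose that $p$ belongs to those indexed by $t<t'$. Then $\varrho(t)\asymp\varrho(t')$, so $t'\le Ct$ by (13). Hence
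$$l=\frac{\theta_0(t')-\theta_0(t)}{2\pi}$$
is an integer between $1$ and $CN(t)$. For $1\le i\le k$ we have $\theta_i=\nu_i\theta_0$. Modulo $2\pi$, both $\theta_i(t)$ and $\theta_i(t')$ are within $CN(t)^{-3/k}$ of $\arg y_i$. By (12),
$$cN(t)^{-2/k}\le\max_i\operatorname{dist}(l\nu_i,\mathbb Z)\le CN(t)^{-3/k}.$$
This is impossible for large $N_1$. Thus $(*)$ applies to $U_2$ at $X(t)$ for every $t>1$.

Let $\mathsf s(p)=\arcsin z_2$, so that $\mathsf s(X(t))=s(t)$. Fix a smooth cutoff $\chi_2$ depending only on $\mathsf s$, equal to $1$ for $\mathsf s\le\bar s(2)$ and to $0$ for $\mathsf s\ge\bar s(3/2)$. For large $N_1$, it removes the terms of $U_2$ with $t\le5/4$. Hence $\chi_2U_2$ is smooth on $\{y\ne0\}$.

To estimate it near a point of its support, freeze $\varrho$ and use the variables $(z,y/\varrho)$. In these variables, $\arg y_0$ has bounded derivatives, so the summation time has first and second derivatives of size $O(1/\omega)$. By (15), the factor $L_t(p)$ therefore has $C^2$ norm $O(EN^{-\mu})$. The cutoff factor is a fixed smooth function of the vector
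$$N^{3/k}\big(z-z(t),\ (y-y(t))/\varrho(t)\big),$$
so it has $C^2$ norm $O(N^{6/k})$. The Christoffel symbols are bounded in these variables by (21). We conclude that
$$|\operatorname{Hess}(\chi_2U_2)(v,v)|\le CEN^{6/k-\mu}\|v\|_t^2 .$$
At the same point, Lemma 5.5 gives
$$\operatorname{Hess}f_1(v,v)\ge cE\|v\|_t^2 .$$
Since $6/k<\mu$, the second bound dominates the first when $N_1$ is large.

In the unscaled chart, $\chi_2U_2$ and its derivatives up to order two are $O(E/\varrho^2)=O(\omega^2)$. This tends to zero as $y\to0$. Hence $\chi_2U_2$ is $C^2$ on $\mathcal M$, with vanishing derivatives on $\{y=0\}$. The function $f_0-b+\chi_2U_2$ is therefore convex, and its Hessian is positive definite wherever $\chi_2U_2\ne0$.

**Step 5: the initial arc and conclusion.** Fix a smooth cutoff $\chi_3$ equal to $1$ near the arc $\{(\gamma(\bar s(t)),0):0\le t\le2\}$, with compact support in $\{V_0<V<V_1,\ \mathsf s>\bar s(3)\}$. Define
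$$U_1(p)=\chi_3(p)L_{\mathsf t(p)}(p),\qquad\mathsf t(p)=\bar s^{-1}\big(\min\{\mathsf s(p),\bar s(1/4)\}\big).$$
For $t\le1/2$, $L_t$ is a constant independent of $t$. The corner in $\mathsf t$ thus has no effect, and $U_1$ is $C^2$. For small $\varepsilon$, $U_1$ has value $\Delta(t)$ and differential $-\mathcal R(t)$ at $X(t)$ for all $t\le2$.

Now $N_1$ is fixed, and constants may depend on it. On $[0,3]$, the curve $y(t)/\varepsilon$ is independent of $\varepsilon$ and $t_*$, and $(z(t),0)$ solves (2) for $b$. Since $F$ is $C^4$, it follows that $\mathcal R=O(\varepsilon)$ in $C^2[0,3]$. The same holds for $\Delta$, because $\Delta(1)=O(\varepsilon^2)$ and $\dot\Delta=-\mathcal R(\dot X)$. Thus $\|U_1\|_{C^2}=O(\varepsilon)$. On the support of $\chi_3$, the Hessian of $b$ is uniformly positive. For small $\varepsilon$, then, $b+(1-\chi_2)U_1$ is convex, with positive definite Hessian on that support.

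Define
$$f=f_0+(1-\chi_2)U_1+\chi_2U_2 .$$
This function is $C^2$ and convex, and it has compact sublevel sets. For $3/2\le t\le2$, the functions $U_1$ and $U_2$ have the same value and differential at $X(t)$. Therefore $df=df_0-\mathcal R$ along the whole curve, and $X$ solves (2) for $f$.

Both $f$ and $df$ vanish on $S$, so $f^\star=0$. Every minimizer lies on a nontrivial geodesic segment of minimizers, so the Hessian of $f$ is singular there. Both corrections must therefore vanish at every minimizer, and so $\operatorname{argmin}f=S$.

Finally, $\max T<2$ by periodicity. For large $N_1$, (15) and (16) give
$$f(X(t))=f_0(X(t))+\Delta(t)\ge cE(t)\ge c'N_1^2\varepsilon^2\,t^{-\beta}\qquad(t\ge1).\qquad∎$$

**Corollary 5.6 (phase transition).** *Fix $K>0$, $0<\ell<\pi/\sqrt K$ and $\alpha>0$. Every solution of (2) converges, for every pair $(\mathcal M,f)$ satisfying Assumption 1 with $\operatorname{diam}(\operatorname{argmin}f)=\ell$, if and only if*
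$$\alpha\ge1+\sqrt K\,\ell\,\cot(\sqrt K\,\ell/2).$$
*For $\alpha>1$, the same condition is necessary and sufficient for the rate $O(1/t^2)$ to hold throughout this class.*

## 6 Conclusion

In positive curvature, two distant minimizers force a convex function to be flat around their midpoint. This lowers the damping required by (2) from $3$ to exactly $1+2\sigma(\ell/2)$, and it improves the sub-critical rate accordingly. The Euclidean threshold is recovered as $K\ell^2\to0$.

Our sharpness result concerns guarantees that hold in all dimensions. The construction uses many orbital planes, and we do not know the critical damping in a prescribed dimension. On the two-dimensional hemisphere, a formal computation with potentials $a(s)|y|^p$ suggests the smaller value $3-2K\ell^2/\pi^2$ for $C^1$ objectives; we have not proved this. It would also be interesting to know whether discretizations of (2) share the threshold $\delta_\star$.

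## Appendices

## A Supplementaries for Theorem 5.3

### A.1 Almost extremal profiles

**Lemma A.1.** *Let $0<\sigma'<\sigma_\star$. There are $R_1,P,\lambda$ and profiles $G,G_+,G_-$, invariant under reflection in $\gamma$, such that:*

(a) *$G$ is invariant under rotations about $o$, and $G(o,r)>\sigma'rG_r(o,r)$ for some $r$.*

(b) *$G_\pm(\gamma(s),r)=a(\pm s)r^P$ for a function $a$ with $a'(0)\ne0$.*

*Proof.* Choose $R<R_1<R_2<\pi/2$ with $\sigma(R_2)>\sigma'$. Put $q_2=1/(1-\cos R_2)>1$, fix $1<q<\min(q_2,4/3)$, and let $P=q/(q-1)>4$.

We use the partial Legendre transform, a classical device for Monge–Ampère equations, to make (11) linear. Suppose that $\phi(z,\eta)$ is smooth on $B(R_1)\times(0,\infty)$ and that, for some $\kappa>1$,
$$\phi,\ \phi_\eta,\ \phi_{\eta\eta}>0,\qquad\phi_{ss}+\eta\phi_\eta<0,\qquad\phi(z,\kappa\eta)=\kappa^q\phi(z,\eta),\tag{17}$$
where $s$ is arclength on any geodesic. Let $G(z,r)=\sup_{\eta>0}(r\eta-\phi(z,\eta))$. At $r=\phi_\eta$ we have
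$$G_r=\eta,\qquad G_{rr}=\frac1{\phi_{\eta\eta}},\qquad G_{ss}-\frac{G_{sr}^2}{G_{rr}}=-\phi_{ss},\qquad\frac G{rG_r}=1-\frac\phi{\eta\phi_\eta}.$$
Hence $G$ is a profile with $\lambda=\kappa^{q-1}$.

If $d(o,o')<R_2-R_1$, the function
$$\eta^q\big(\cos d(z,o')-\cos R_2\big)\tag{18}$$
satisfies (17) for every $\kappa$, because $q-1-q\cos R_2<0$. Taking $o'=\gamma(\pm s_1)$ with a small $s_1>0$ gives (b).

For (a), write $d=d(z,o)$ and define, on $B(R_2)$,
$$Y=\sin(R_2-d),\qquad Z=Y-(R_2-d)\cos R_2 .$$
Since $x\cos R_2\le\sin x\le x$ on $[0,R_2]$, we have $0\le q_2Z\le Y$. Along a unit-speed geodesic that misses $o$, we have $d''=(1-d'^2)\cot d$. Hence
$$Y''+Y=-(1-d'^2)\frac{\cos R_2}{\sin d}\le0,\qquad Z''+Y=(1-\cos d)(Y''+Y)\le0 .$$
By passage to the limit, both inequalities hold in the sense of distributions on geodesics through $o$. Set
$$\phi_0(z,\eta)=\min(\eta,1)^{q_2}Z+(\eta-1)_+Y .$$
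This function is continuous and nonnegative. It is nondecreasing and convex in $\eta$, since $q_2Z\le Y$. In the sense of distributions,
$$\partial_s^2\phi_0+\eta\,\partial_\eta\phi_0=\begin{cases}\eta^{q_2}(Z''+q_2Z),&\eta<1,\\(Z''+Y)+(\eta-1)(Y''+Y),&\eta>1,\end{cases}$$
and both expressions are nonpositive. At $z=o$ and $\eta>1$,
$$1-\frac{\phi_0}{\eta\,\partial_\eta\phi_0}=\frac{\sigma(R_2)}\eta.\tag{19}$$
Fix $\eta_0>1$ for which this exceeds $\sigma'$.

We now modify $\phi_0$ in three stages, each of which preserves the weak inequalities just established.

1. Form $\sum_{n\in\mathbb Z}\kappa^{-qn}\phi_0(z,\kappa^n\eta)$. Since $\phi_0\le\min(\eta,\eta^{q_2})$ and $1<q<q_2$, the series converges locally uniformly. It has the scaling in (17) and tends to $\phi_0$ as $\kappa\to\infty$.
2. Average over the maps $(z,\eta)\mapsto(Oz,e^u\eta)$, using a smooth conjugation-invariant probability density concentrated near the identity of $SO(3)\times\mathbb R$. The result is smooth on $B(R_1)\times(0,\infty)$ and invariant under rotations about $o$.
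3. Add a small positive multiple of (18) with $o'=o$.

The resulting function $\phi$ satisfies (17) and can be made arbitrarily close to $\phi_0$, locally uniformly. By convexity in $\eta$, the derivative $\phi_\eta(o,\eta_0)$ then approaches $\partial_\eta\phi_0(o,\eta_0)$. Part (a) follows from (19). ∎

### A.2 Proof of Lemma 5.4

Choose $0<\sigma'<\sigma_\star$ with $2/(1+2\sigma')<\beta/\alpha$, and apply Lemma A.1. This fixes $R_1,P,\lambda$ independently of $k$ and $\nu$.

For any profile and any $z$, the *energy* $G+\frac12rG_r$ is an increasing diffeomorphism of $(0,\infty)$ as a function of $r$. We can therefore specify radii by specifying energies. Since $0<G\le rG_r$, the *kinetic ratio*
$$\frac{rG_r}{G+\frac12rG_r}$$
lies in $[2/3,2)$. If the total energy is $e^{-\tau}$, then $T$ is the energy-weighted mean of the kinetic ratios.

For the profile $G$ of Lemma A.1 at $z=o$, the kinetic ratio is less than $2/(1+2\sigma')$ on a nonempty open set $I$ of energies, and $\lambda^PI=I$. For the profile $cG$, the corresponding set is $cI$. Divide the period $[0,P\log\lambda]$ into finitely many closed intervals $J_j$, $k+2\le j\le m$, and choose $c_j>0$ such that $e^{-\tau}\in c_jI$ on $J_j$.

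Given a small $\varepsilon_0>0$, choose smooth positive periodic functions $\pi_j(\tau)$ with sum $1-2\varepsilon_0$. We require that $\pi_j\ge1-3\varepsilon_0$ on $J_j$ outside an exceptional set of total length at most $\varepsilon_0$. Put $\nu_0=1$ and $c_i=\nu_i^2/\sum_{l=0}^k\nu_l^2$ for $0\le i\le k$. For a parameter $|u|<\varepsilon_0$, assign profiles and energies as follows.

| Index | Profile | Energy |
|---|---|---|
| $0\le i\le k$ | $c_iG_+$ | $c_i(\varepsilon_0+u)e^{-\tau}$ |
| $k+1$ | $G_-$ | $(\varepsilon_0-u)e^{-\tau}$ |
| $j\ge k+2$ | $c_jG$ | $\pi_j(\tau)e^{-\tau}$ |

The total energy is $e^{-\tau}$. The radii $r_0,\dots,r_k$ coincide, which gives (b).

The component of $\sum_jd_zG_j$ normal to $\gamma$ vanishes by symmetry. Its tangential component, multiplied by $e^\tau$, is
$$\frac1{1+P/2}\Big[(\varepsilon_0+u)\frac{a'(s)}{a(s)}-(\varepsilon_0-u)\frac{a'(-s)}{a(-s)}\Big]+\Theta(s,\tau).$$
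Here $\Theta$ is smooth, periodic in $\tau$ and independent of $u$, and $\Theta(0,\tau)=0$. The whole expression is affine in $u$, with nonzero slope for small $s$. It therefore has a smooth periodic zero $u(s,\tau)$ with $u(0,\tau)=0$. This gives (a) for small $s_0$. The scaling of the profiles gives the periodicity of $e^{\tau/P}r_j$.

Finally, let $s=0$ and let $\tau\in J_j$ be nonexceptional. For small $\varepsilon_0$, compactness gives $\pi_je^{-\tau}\in c_jI$, and hence
$$T\le\frac2{1+2\sigma'}+6\varepsilon_0 .$$
Thus the mean of $T(0,\cdot)^{-1}$ exceeds $\alpha/\beta$ when $\varepsilon_0$ is small. By uniform continuity, (c) follows after decreasing $s_0$. ∎

### A.3 Proof of Lemma 5.5

It suffices to treat one summand $g=G(z,r)$, $r=|y_j|$, for all sufficiently large $A$. By scaling, its derivatives of order $i$ in $y_j$, and of any order in $z$, are $O(r^{P-i})$. Since $P>4$, $g$ is $C^4$. Put
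$$Q=r^P\big(|v_z|^2+|v_y|^2\big)+r^{P-2}|v_{y_j}|^2 .$$
Let $D^2$ denote the Hessian for the product metric on $\mathbb S^2\times\mathbb C^{m+1}$. In the angular direction of $y_j$, the eigenvalue of $D^2g$ is $G_r/r\asymp r^{P-2}$. Together with (11), compactness and scaling, this gives
$$D^2g(v,v)-rG_r|v_z|^2\ge2c\big(r^P|v_z|^2+r^{P-2}|v_{y_j}|^2\big).$$
For $|y|\le1/2$ we have $\|v\|^2\le|v_z|^2+2|v_y|^2$. Formula (22) and Young's inequality therefore give
$$\operatorname{Hess}g(v,v)\ge cQ-Cr^P|v_y|^2 .$$
Also, $\operatorname{Hess}|y|^2(v,v)=2|v_y|^2-2\|v\|^2|y|^2$, and both $|dg(v)|\,|v_y|$ and $|\operatorname{Hess}g(v,v)|$ are at most $CQ$. By the product rule,
$$\operatorname{Hess}\big[(1+A|y|^2)g\big](v,v)\ge cQ+(2Ag-Cr^P)|v_y|^2-C'A|y|Q .$$
Since $g\asymp r^P$, the middle term is nonnegative for large $A$. It remains to take $\bar r$ so small that $C'A\bar r\le c/2$. ∎

## B Formulas on the Hemisphere

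In the coordinates $p=(\sqrt{1-|y|^2}\,z,y)$, with $y$ regarded as a real vector, the metric is
$$\|v\|^2=(1-|y|^2)|v_z|^2+|v_y|^2+\frac{\langle y,v_y\rangle^2}{1-|y|^2}.\tag{20}$$
The covariant acceleration $\ddot p+\|\dot p\|^2p$ has components
$$\Big(\nabla\dot z-\frac{2\langle y,\dot y\rangle}{1-|y|^2}\dot z,\ \ \ddot y+\|\dot p\|^2y\Big).\tag{21}$$
Consequently, for a $C^2$ function $g$,
$$\operatorname{Hess}g(v,v)=D^2g(v,v)-\|v\|^2\langle y,\nabla_yg\rangle+\frac{2\langle y,v_y\rangle}{1-|y|^2}\,d_zg(v_z).\tag{22}$$

In the gnomonic coordinates $\xi_i=p_i/p_0$, geodesics satisfy
$$\ddot\xi=\frac{2\langle\xi,\dot\xi\rangle}{1+|\xi|^2}\,\dot\xi .$$
Write $V=e^\psi$ with $\psi=\xi_1^2+\Lambda\sum_{i\ge2}\xi_i^2$. Along a geodesic, $\ddot\psi\ge2|\dot\xi|^2-|\dot\xi||\dot\psi|$. Hence $\ddot V/V=\ddot\psi+\dot\psi^2\ge|\dot\xi|^2$, so $\operatorname{Hess}V$ is positive definite.

## References

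Alimisis, F., Orvieto, A., Bécigneul, G., and Lucchi, A. (2020). A continuous-time perspective for modeling acceleration in Riemannian optimization. *AISTATS*. arXiv:1910.10782.

Attouch, H., Chbani, Z., Peypouquet, J., and Redont, P. (2018). Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 168:123–175.

Attouch, H., Chbani, Z., and Riahi, H. (2019). Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.*, 25:2.

Aujol, J.-F., Dossal, C., and Rondepierre, A. (2019). Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.*, 29:3131–3153.

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195.

Boţ, R. I., Fadili, J., and Nguyen, D.-K. (2025). The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.

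Cabot, A., Engler, H., and Gadat, S. (2009). On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.*, 361:5983–6017.

Duruisseaux, V. and Leok, M. (2021). A variational formulation of accelerated optimization on Riemannian manifolds. arXiv:2101.06552.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2025). Provable non-accelerations of the heavy-ball method. *Math. Program.*

Jang, U. and Ryu, E. K. (2025). Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513.

Kim, J. and Yang, I. (2022). Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. arXiv:2202.02036.

May, R. (2017). Asymptotic for a second-order evolution equation with convex potential and vanishing damping term. *Turkish J. Math.*, 41.

Morteza, P. (2026a). The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225.

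Morteza, P. (2026b). Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924.

Natu, T., Castera, C., Fadili, J., and Ochs, P. (2023). Accelerated gradient dynamics on Riemannian manifolds: Faster rate and trajectory convergence. arXiv:2312.06366.

Petersen, P. (2006). *Riemannian Geometry*, 2nd edition. Springer.

Su, W., Boyd, S., and Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36:63–89.

Zhou, D. (2026). Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331.
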